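# The Warm-Start Threshold for Byzantine-Robust Clustered Federated Learning with Coordinate-Wise Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many Byzantine machines clustered Federated Learning can withstand when the server aggregates one coordinate at a time, and how the answer depends on the initialization. The algorithm of Tao, Yang and Kulkarni (2023) uses coordinate-wise medians or trimmed means. It must start within $\Delta/(4\sqrt\kappa)$ of the optima, where $\Delta$ is their separation and $\kappa$ is the condition number.

We consider two equally likely clusters of Gaussian linear regression in dimension $d$, with $n\le d$ samples per machine. Up to logarithmic factors, we determine the largest Byzantine fraction tolerated by any adaptive coordinate-wise protocol with polynomial communication. For $n\le\sqrt d$ the answer is all or nothing. If the relative error of the initial models is below $2\sqrt\kappa/(\kappa+1)$, the fraction is $\sqrt{n/d}$. Above this value it is $n/d$, which is attainable with no initialization at all. Thus, for large $\kappa$, the constant $1/4$ can be raised to $2$ and no further. This is twice the radius within which a machine can recognize its cluster unaided. For larger $n$ we find all the further thresholds.

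## 1 Introduction

In Federated Learning, a center machine trains models from summaries sent by worker machines. Some workers may be Byzantine and send false summaries. A standard defense replaces the average of the messages by their coordinate-wise median or trimmed mean [17].

A second difficulty is that workers may have different learning tasks. The Iterative Federated Clustering Algorithm (IFCA) [5] keeps one model per task and lets each worker choose the model with the smallest local loss. Tao, Yang and Kulkarni [14] combine this rule with coordinate-wise aggregation. They name two limitations of their result, the dependence on the dimension and the strict initialization, and they ask for a lower bound. They also suggest that the workers might first send extra information to initialize the algorithm.

In this work, we show that under coordinate-wise aggregation both limitations are real, and that weakening the initialization makes the dimension dependence worse. Our lower bound lets workers send arbitrary functions of their data, choose their groups by any rule, and reuse data over many rounds. In particular, it covers any initialization phase that is itself aggregated coordinate-wise. We also give an algorithm that matches the bound with a constant number of rounds.

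## 2 Related work

**Clustering in Federated Learning:** The initialization radius of order $\Delta/\sqrt\kappa$ comes from [5], where it is a sufficient condition. Initializations that trap the smallest-loss rule are described in [12]. For mixed regression without Byzantine machines, [13] obtains convergence from any start. The Byzantine clustered problem is studied in [6, 14].

**Robustness in Federated Learning:** The coordinate-wise median is known to lose a factor $\sqrt d$ [2, 10]. Filtering avoids this loss by examining whole vectors; see [18] for one cluster and [9] for mixed regression. Such aggregators are outside our model. Our attack follows the pattern of statistical query lower bounds [3, 4, 7], in which every query is answered from a fixed reference law. The principle that a hidden direction is harder to find when first-order terms cancel also comes from that literature. The new point is to determine exactly which warm starts permit this cancellation, and to what extent, for every $n\le d$.

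**Regression with unknown covariance:** Kong and Valiant [8] estimate the noise variance from $n<d$ samples using polynomial approximation and unbiased estimates of spectral moments, and they prove lower bounds. Lu [11] studies linear functionals when $n$ is proportional to $d$. Our Option II adapts the estimator of [8], and exponents of the form $1-1/t$ already appear there. These works concern a single data set. Section 5.3 shows that the first threshold for a single machine is not a threshold for the federation. The recursion in Lemma A.2 is a version of the Thouless–Anderson–Palmer equations [15].

## 3 Problem formulation

There are $m$ workers, of which $\alpha m$ are Byzantine, with $\alpha\le1/2$. Each normal worker independently belongs to cluster 1 or 2 with probability $1/2$. A worker in cluster $j$ holds $n\le d$ independent samples
$$x\sim\mathcal N(0,\Sigma_j),\qquad y=\langle x,\theta_j^*\rangle+\mathcal N(0,\sigma_j^2),\qquad I\preceq\Sigma_j\preceq\kappa I,\quad\sigma_j\le\sigma .$$
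The covariances are unknown. Under the loss $\frac12(y-\langle x,\theta\rangle)^2$, each population loss is $1$-strongly convex and $\kappa$-smooth, with gradient $g_j(\theta)=\Sigma_j(\theta-\theta_j^*)$. This is the regression example of [14] with anisotropic features.

After a shift, a rotation and a rescaling, the two initial models are $u$ and $-u$, where $u$ is the first basis vector.

**Definition 3.1** (Warm start). An instance is *$\rho$-warm* if
$$\|\theta_1^*-u\|\le\rho\|\theta_1^*+u\|\qquad\text{and}\qquad\|\theta_2^*+u\|\le\rho\|\theta_2^*-u\|.$$

Let $\Delta=\|\theta_1^*-\theta_2^*\|$ and let $r$ be the larger initial error. By the triangle inequality, a $\rho$-warm instance has $r\le\rho\Delta/(1-\rho)$. Conversely, an instance with $r<\Delta/2$ is $r/(\Delta-r)$-warm. So $\rho$ is essentially $r/\Delta$ when it is small.

**Definition 3.2** (Coordinate-wise protocol). In each round, every worker chooses a group in $\{1,2\}$ and sends a vector with entries in $[-1,1]$. A normal worker's choices may be any function of its data, its index, private coins and the public transcript.

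The center learns the two group sizes. For each group and coordinate, it also learns one aggregate of the values sent. The aggregate is a publicly chosen function that is symmetric, continuous and nondecreasing in each argument. These numbers and the center's coins form the transcript, which determines the output $(\hat\theta_1,\hat\theta_2)$. The protocol has *size $Q$* if each worker sends at most $Q$ entries in total.

Byzantine workers know the instance, the memberships, and all messages up to and including the current round.

Means, medians and trimmed means are all admissible aggregates. The interval $[-1,1]$ can be replaced by any bounded interval. This covers both options of the algorithm in [14]: its parameter space is compact, so clipping at a high enough level is inactive with high probability.

Throughout, $\kappa>1$, $\rho\in(0,1)$, $\sigma$ and a target accuracy $\varepsilon>0$ are fixed, and constants may depend on them. The notation $o(1)$ refers to $d\to\infty$.

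## 4 Algorithm

Let $T_t$ be the Chebyshev polynomial of degree $t$. Define
$$\rho_t=\tanh\big(t\operatorname{artanh}\kappa^{-1/2}\big),\qquad\delta_t=\frac1{T_t\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{1-\rho_t^2}{1+\rho_t^2}.$$
Then $\rho_1=1/\sqrt\kappa$, $\rho_2=2\sqrt\kappa/(\kappa+1)$, and $\rho_t$ increases to $1$. The polynomial
$$q_t(x)=1-\delta_tT_t\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)=\sum_{i=1}^tq_{t,i}x^i$$
has no constant term and is within $\delta_t$ of $1$ on $[1,\kappa]$. We assume $\rho\notin\{\rho_2,\rho_3,\dots\}$ and set
$$\mu=\begin{cases}1,&\rho<\rho_2,\\ \min\Big\{1,\ \max\Big\{\sqrt{n/d},\ \sqrt{n^{t+1}/d^{\,t}}\Big\}\Big\},&\rho_t<\rho<\rho_{t+1},\ t\ge2.\end{cases}$$

The algorithm does not ask workers to identify their clusters at the start. Each worker computes a score whose correlation with its cluster is about $\mu$. Correlating the scores with gradients then reveals a direction that separates the clusters.

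Each worker divides its data into a constant number of equal blocks. On a block, $\hat\Sigma$ and $\hat b$ denote the averages of $xx^\top$ and $yx$, and $\hat g(\theta)=\hat\Sigma\theta-\hat b$. Every evaluation of these quantities uses a fresh block. Let $\operatorname{clip}$ be entrywise projection onto $[-1,1]$, and let $\ell$ be a sufficiently large constant power of $\log d$.

**Definition 4.1** (Weighted average). Suppose each worker holds a weight $s\in[-1,1]$. The center draws a uniformly random orthogonal matrix $U$, and each worker sends $s\operatorname{clip}(\sqrt n\,U\hat g(\theta)/\ell)$ in group 1. Then $\operatorname{AVG}(s,\theta)$ is $\ell U^\top/\sqrt n$ times the mean of the messages.

**Definition 4.2** (Scores). The score $Y$ is given by the first option that applies.

- **Option I (pooled), if $\rho<\rho_2$.** The center computes $\bar b=-\operatorname{AVG}(1,0)$ and $\bar a=\operatorname{AVG}(1,u)+\bar b$. Then
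$$Y=q_{2,1}\langle u,\hat b\rangle+q_{2,2}\big(\langle\hat\Sigma u,\bar b\rangle+\langle\bar a,\hat b\rangle\big).$$
- **Option II (local), if $\rho_t<\rho<\rho_{t+1}$ and $n\ge d^{1-1/t}$.** With $v_1=\hat b$ and $v_i=\hat\Sigma v_{i-1}$, let $Y=\mu\sum_{i=1}^{t+1}q_{t+1,i}\langle u,v_i\rangle$.
- **Option III (random), otherwise.** The center draws a uniform unit vector $\xi$, and $Y=\sqrt n\,\langle\xi,\hat g(\bar\theta)\rangle$, with $\bar\theta$ from Step 1 below.

**Algorithm 1** ($K$ is a large constant)

1. Starting at $0$, run $K$ steps of $\theta\leftarrow\theta-\operatorname{AVG}(1,\theta)/\kappa$. Call the result $\bar\theta$, and let $\bar g=\operatorname{AVG}(1,\bar\theta)$.
2. Each worker computes $s=\operatorname{clip}(Y/\ell)$. In a single round, the center obtains the mean $\bar s$ of these weights and $\operatorname{AVG}(s,\bar\theta)$.
3. Let $v$ be the unit vector along $\operatorname{AVG}(s,\bar\theta)-\bar s\bar g$.
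4. For each sign, start at $0$ and run $K$ steps of $\theta\leftarrow\theta-2\operatorname{AVG}(s^\pm,\theta)/\kappa$. The weight $s^\pm=\mathbf 1\{\pm\langle v,\hat g(\bar\theta)-\bar g\rangle>0\}$ is recomputed at each step.
5. Return the two results, taking as $\hat\theta_1$ the one with the larger inner product with $u$.

## 5 Theoretical guarantees

The critical Byzantine fraction is $\alpha_\star=\mu\sqrt{n/d}$. Explicitly, with $t\ge2$:

| Warm start | Samples per worker | $\alpha_\star$ |
|---|---|---|
| $\rho<\rho_2$ | $n\le d$ | $\sqrt{n/d}$ |
| $\rho_t<\rho<\rho_{t+1}$ | $n\le d^{1-1/t}$ | $n/d$ |
| $\rho_t<\rho<\rho_{t+1}$ | $d^{1-1/t}\le n\le d^{1-1/(t+1)}$ | $\sqrt{n^{t+2}/d^{\,t+1}}$ |
| $\rho_t<\rho<\rho_{t+1}$ | $d^{1-1/(t+1)}\le n\le d$ | $\sqrt{n/d}$ |

### 5.1 Lower bound analysis

**Theorem 5.1.** There are constants $\sigma_0$ and $C$, depending only on $\kappa$ and $\rho$, with the following property. Suppose $\sigma\ge\sigma_0$, $d\ge C$, and
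$$\alpha\ge C\alpha_\star\log(Qd),\qquad m\ge C\alpha^{-2}\log(Qd).$$
Then for every coordinate-wise protocol of size $Q$, there are a $\rho$-warm instance and an attack under which $\|\hat\theta_1-\theta_1^*\|>\rho/2$ with probability at least $0.9$.

The proof is in Appendix A. The error $\rho/2$ is of the same order as the initial error in these instances. Adding workers does not help, and communication enters only through its logarithm.

### 5.2 Upper bound analysis

**Theorem 5.2.** There is a constant $C$ with the following property. Suppose
$$C\le n\le d,\qquad\alpha\le\alpha_\star/\log^Cd,\qquad m\ge\alpha_\star^{-2}\log^Cd.$$
Then on every $\rho$-warm instance and under every attack, Algorithm 1 achieves $\max_j\|\hat\theta_j-\theta_j^*\|\le\varepsilon$ with probability $1-o(1)$. It has $O(1)$ rounds and size $O(d)$.

The proof is in Appendix B. With Option III, the vector $u$ is used only to name the two outputs. Hence the fraction $n/d$ is attainable up to logarithms without a warm start, provided $\|\theta_j^*\|=O(1)$ and $\Delta\gtrsim1$.

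### 5.3 Comparison with the existing guarantee

In our model the total gradient variance is of order $d$. The Byzantine term in the median guarantee of [14, Theorem 5.11] is therefore of order $\alpha\sqrt{d/n}$, which is small when $\alpha\ll\sqrt{n/d}$. By Theorem 5.1, no coordinate-wise protocol of polynomial size extends this range by more than a logarithm, for any fixed $\rho>0$.

The initialization assumed in [14] implies $\rho\le1/(4\sqrt\kappa-1)$. Algorithm 1 keeps the same tolerance, up to logarithms, for all $\rho<\rho_2$. This is about eight times farther when $\kappa$ is large. If $\rho>\rho_2$ and $n\le\sqrt d$, the warm start gives no polynomial gain in tolerance over having none.

One might expect the threshold to lie where workers stop being able to label themselves. It does not.

**Claim 5.3.** Let $\rho>\rho_1$, let $\sigma$ be a large enough constant, and let $n=o(\sqrt d)$. Every rule that assigns a worker to a cluster from its own data and the initial models errs with probability at least $1/2-o(1)$ on some $\rho$-warm instance.

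The proof is in Appendix C. Between $\rho_1$ and $\rho_2$, no worker can reliably find its cluster alone, but the federation keeps its full tolerance.

## 6 Limitations and future directions

Our lower bound concerns coordinate-wise protocols. It does not apply to a center that links a worker's messages across coordinates or rounds, and it shows that some such ability is needed to improve on $\alpha_\star$. The exact thresholds are proved for two equally likely clusters, Gaussian features and a sufficiently large constant noise bound. Both Option I and the hard instance use the equal proportions, and the thresholds for unequal or more numerous clusters remain open. We also leave open the logarithmic factors and the boundary cases $\rho=\rho_t$.

# Appendix

## A Proof of Theorem 5.1

The proof has two parts. We construct a random instance on which every bounded statistic of a random worker has an almost deterministic mean. We then show that the Byzantine workers can erase the remaining fluctuation exactly.

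For a function $\phi$ of one worker's data, let $\mathbb E_j\phi$ denote its mean in cluster $j$.

**Claim A.1.** There is a random instance, indexed by a variable $V$, with these properties.

1. With probability $1-o(1)$, it satisfies the conditions of Section 3 and is $\rho$-warm.
2. Uniformly over fixed $\theta$, we have $\|\theta-\theta_1^*\|>\rho/2$ with probability $1-o(1)$.
3. If $|\phi|\le1$ and $\Psi(V)=\frac12(\mathbb E_1\phi+\mathbb E_2\phi)$, then for all $p\ge2$,
$$\mathbb P\big(|\Psi-\mathbb E\Psi|>C'p\,\alpha_\star\big)\le e^{-p}.$$

We first deduce the theorem, and prove the claim in Appendix A.2.

### A.1 One-round analysis

Fix the center's coins and put $b=\lfloor\alpha m/4\rfloor$. We define a deterministic *reference transcript* round by round.

Suppose it is defined up to the current round, and let the normal workers respond to it. For a group $j$ and a coordinate, let $N(x)$ count the normal workers that choose $j$ and send a value at most $x$ in that coordinate. Let $\bar N(x)=\mathbb EN(x)$, where the expectation includes $V$.

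The function $\lfloor\bar N\rfloor$ is the counting function of a multiset in $[-1,1]$, whose size does not depend on the coordinate. Add $b_j^-\ge b$ copies of $-1$ and $b_j^+\ge b$ copies of $+1$, so that the resulting group sizes satisfy $S_1+S_2=m$. This is possible because there are at most $m-4b$ normal workers. The sizes and aggregates of these multisets form the next reference round.

**The counts concentrate.** We show that with probability $1-o(1)$, for all rounds, groups and coordinates,
$$\sup_x\big|N(x)-\lfloor\bar N(x)\rfloor\big|\le b/2.\tag{1}$$
Choose $O(1/\alpha)$ points $-1=x_0<x_1<\dots<x_L=1$ such that $\bar N(x_{i+1}-)-\bar N(x_i)\le b/8$. Since $b\ge4$, monotonicity reduces (1) to showing $|N-\bar N|\le b/8$ at each $x_i$ and each $x_i-$. As $1/\alpha\le d$, there are $O(Qd)$ such counts in total.

Given $V$, each count is a sum of independent indicators with mean $(1-\alpha)m\Psi(V)$. Here $\phi$ is the indicator averaged over worker indices and private coins. Apply property 3 with $p=3\log(Qd)$, then Hoeffding's inequality and a union bound. The assumptions on $\alpha$ and $m$ give (1).

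**The attack.** On the event (1), exactly $S_j-N(1)$ Byzantine workers join group $j$. This number is at least $b_j^-+b/2$, and the two numbers add up to $\alpha m$.

Fix a coordinate, and let all these workers send a common value.

- If they send $-1$, then for each $x\in[-1,1)$ at least $\lfloor\bar N(x)\rfloor+b_j^-$ values are at most $x$. So every order statistic is at most its reference counterpart.
- If they send $+1$, the count is $N(x)\le\lfloor\bar N(x)\rfloor+b_j^-$. So every order statistic is at least its reference counterpart.

The aggregate is symmetric, monotone and continuous. Hence some common value makes it equal to the reference aggregate, and the Byzantine workers send that value.

By induction, the actual transcript equals the reference transcript on the event (1). The reference output does not depend on $V$. By properties 1 and 2, with probability $1-o(1)$ the instance is admissible and the error exceeds $\rho/2$. Averaging over the coins and then fixing a suitable $V$ proves the theorem. ∎

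### A.2 Proof of Claim A.1

Let $D=d-1$ and $\gamma=n/D\le2$. We use the Maurey–Pisier inequality [1, Theorem 2.2] in the following form. If $F$ is a smooth function, with values in a Euclidean space, of a Gaussian vector with covariance $I/D$, then for $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}\le\frac\pi2\sqrt{p/D}\;\big\|\,\|\nabla F\|_{\rm HS}\big\|_{L^p}.\tag{2}$$
By Markov's inequality, property 3 follows once we show $\|\Psi-\mathbb E\Psi\|_{L^p}\lesssim p\,\alpha_\star$.

**The case $\mu=1$.** Take $\Sigma_j=I$, $\sigma_j=1$, $\theta_2^*=-u$ and $\theta_1^*=(1,\rho V)$, with $V\sim\mathcal N(0,I_D/D)$. Property 1 holds because $\|V\|\to1$. Property 2 follows because a centered Gaussian gives the most mass to a ball when that ball is centered at the origin.

Let $X$ be a worker's design matrix and $\zeta$ its noise vector. The derivative of $\mathbb E_1\phi$ with respect to $\theta_1^*$ along a unit vector $\xi$ is $\mathbb E_1[\phi\langle X\xi,\zeta\rangle]$. This is at most $\sqrt n$ in absolute value, so (2) gives property 3.

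From now on $\mu<1$, so $\rho>\rho_t$ with $t\ge2$.

**The construction.** Choose $\rho'$ with $\max\{\rho_t,0.9\rho\}<\rho'<\rho$. The threshold $\rho_t$ increases continuously to $1$ as the condition number decreases to $1$. So there are $1<\lambda_0<\lambda_t<\kappa$ for which the polynomial
$$T(x)=T_t\Big(\frac{\lambda_t+\lambda_0-2x}{\lambda_t-\lambda_0}\Big)\quad\text{satisfies}\quad\frac1{T(0)}=\delta:=\frac{1-\rho'^2}{1+\rho'^2}.$$
Let $\lambda_0<\dots<\lambda_t$ be the points where $T(\lambda_i)=(-1)^i$, and let $L_i$ be their Lagrange polynomials. The sign of $L_i(0)$ is $(-1)^i$, so $\sum_i|L_i(0)|=T(0)=1/\delta$.

Put $\Lambda=\operatorname{diag}(\lambda_i)$, and define unit vectors by $\mathbf w_i=\sqrt{\delta|L_i(0)|}$ and $\mathbf b_i=(-1)^i\mathbf w_i$. Lagrange interpolation gives
$$\mathbf w^\top f(\Lambda)\mathbf b=\delta f(0)\qquad\text{whenever }\deg f\le t.$$
In $\mathbb R^{2t+2}$, define
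$$A=(\Lambda\oplus\Lambda)-I\succ0,\quad w=(\mathbf w,0),\quad\beta_\omega=(\cos\omega\,\mathbf b,\ \sin\omega\,\mathbf b),\quad c_\omega=(I+A^{-1})\beta_\omega.$$
Write $\beta=\beta_0$ and $c=c_0$. Then $c_\pi=-c$, and the derivative of $c_\omega$ is $\dot c_\omega=c_{\omega+\pi/2}$. Taking $f(x)=x(x-1)^{i-1}$ gives the first identity below, and the block structure gives the second:
$$w^\top A^ic_\omega=0,\qquad\dot c_\omega^\top A^ic_\omega=0\qquad(1\le i\le t,\ \text{all }\omega).\tag{3}$$

Let $P=I-ww^\top$. Let $V$ have $D$ independent rows with law $\mathcal N(0,P/D)$, and let $J$ be $V$ with the row $w^\top$ added on top. Then $Jw=u$. Define $\mathcal D(V,c)$ as the law of
$$x=Jz+\mathcal N(0,I_d),\qquad y=\langle c,z\rangle+\mathcal N(0,1),\qquad z\sim\mathcal N(0,A).$$

The vector $PAw$ is nonzero because $w$ is not an eigenvector of $A$. Let $R$ be the reflection that negates it. Since $t\ge2$, (3) gives $\langle PAw,Ac\rangle=0$. Therefore
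$$Rw=w,\qquad RPAw=-PAw,\qquad RAc=Ac.\tag{4}$$
Cluster 1 has law $\mathcal D(V,c)$, and cluster 2 has law $\mathcal D(VR,-c)$.

**Properties 1 and 2.** The law $\mathcal D(V,c)$ is a Gaussian regression model with
$$\Sigma=I+JAJ^\top,\qquad\theta^*=\Sigma^{-1}JAc=J(I+AJ^\top J)^{-1}Ac.$$
Its noise variance is at most $1+c^\top Ac$, which we take as $\sigma_0^2$.

We have $J^\top J\to I$ in probability. So with probability $1-o(1)$ we have $I\preceq\Sigma_j\preceq\kappa I$, together with
$$\theta_1^*=J\beta+o(1),\qquad\theta_2^*=-JR\beta+o(1).$$
Since $\langle w,\beta\rangle=\delta$, both ratios in Definition 3.1 tend to $\sqrt{(1-\delta)/(1+\delta)}=\rho'<\rho$. This is property 1.

The last $D$ coordinates of $J\beta$ have law $\mathcal N(0,(1-\delta^2)I/D)$, and $\sqrt{1-\delta^2}\ge\rho'>0.9\rho$. Property 2 follows as in the first case.

**What one worker can infer.** Stack a worker's $n$ latent vectors as the rows of $Z$. The last $D$ columns of its design matrix are $W=ZV^\top+G$, where $G$ is standard Gaussian.

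Write $O_*(x)$ for a random vector or matrix whose norm has $L^p$ norm at most $C_px$ for every $p$. Such bounds multiply by Hölder's inequality, and they are preserved by conditional expectation. Standard Gaussian matrix bounds [16, Theorem 4.6.1] give
$$Z,\ GV,\ WV=O_*(\sqrt n),\qquad Z^\top Z=nA+O_*(\sqrt n),$$
$$V^\top V=P+O_*(D^{-1/2}),\qquad WW^\top/D=I+O_*(\sqrt\gamma).$$
Define $\nu_j=\sqrt n\,\gamma^{j/2}+\sqrt\gamma$.

**Lemma A.2.** For any vector $c'$, let $\mathcal F$ be generated by $(W,Zw,Zc')$, and let $M(h)=\mathbb E[Zh\mid\mathcal F]$. If $\|h\|=O(1)$ and $h$ is orthogonal to $A^iw$ and $A^ic'$ for $1\le i\le j$, then $M(h)=O_*(\nu_j)$, uniformly in $c'$.

*Proof.* We first derive two identities for a vector $h\perp w,c'$ of bounded norm.

Given $V$, the centered Gaussian vector $ZA^{-1}h-GVh$ is uncorrelated with $W$, $Zw$ and $Zc'$. Indeed, within each row the three covariances are $Vh-Vh$, $\langle w,h\rangle$ and $\langle c',h\rangle$. So its conditional mean given $\mathcal F$ is zero. Since $WVh=GVh+Zh+O_*(\sqrt\gamma)$,
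$$\mathbb E[WVh\mid\mathcal F]=M(A^{-1}h)+M(h)+O_*(\sqrt\gamma).\tag{5}$$

Given $Z$, the centered Gaussian vector $DVh-G^\top Zh$ is uncorrelated with $W$. The covariance of its $i$-th entry with the $i$-th column of $W$ is $Zh-Zh$. So its conditional mean given $\mathcal F$ is also zero. Substitute $G^\top=W^\top-VZ^\top$ and multiply by $W/D$ to obtain
$$\mathbb E[WVh\mid\mathcal F]=\frac{WW^\top}DM(h)-\gamma\,\mathbb E[WVAh\mid\mathcal F]+O_*(\gamma).\tag{6}$$

Now let $h$ be as in the statement, and induct on $j$. The case $j=0$ is immediate. For $j\ge1$, apply (5) and (6) to $Ah$ and compare them:
$$M(h)=\Big(\frac{WW^\top}D-I\Big)M(Ah)-\gamma\,\mathbb E[WVA^2h\mid\mathcal F]+O_*(\sqrt\gamma).$$
The first term is $O_*(\sqrt\gamma\,\nu_{j-1})$ by induction. If $j=1$, the second term is $O_*(\gamma\sqrt n)$. If $j\ge2$, then (5) applies to $A^2h$, and induction bounds the second term by $O_*(\gamma\nu_{j-2})$. Each of these is $O_*(\nu_j)$. ∎

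**Lemma A.3.** Let $H(W,Zw,v)$ be continuously differentiable in $v\in\mathbb R^n$, with $H$ and $\nabla_vH$ of polynomial growth. Then
$$\big|\mathbb EH(W,Zw,Zc)-\mathbb EH(W,Zw,-Zc)\big|\lesssim\nu_t\sup_\omega\|\nabla_vH(W,Zw,Zc_\omega)\|_{L^2}.$$

*Proof.* Take $c'=c_\omega$ in Lemma A.2. Then
$$\frac{\rm d}{{\rm d}\omega}\mathbb EH(W,Zw,Zc_\omega)=\mathbb E\langle\nabla_vH,Z\dot c_\omega\rangle=\mathbb E\langle\nabla_vH,M(\dot c_\omega)\rangle.$$
By (3), $M(\dot c_\omega)=O_*(\nu_t)$. Apply Cauchy–Schwarz and integrate over $[0,\pi]$. ∎

**Property 3: the linear part.** Average $\phi$ over the noise added to the first feature and to the responses. The result is a function $\bar\phi(W,Zw,v)$, where $v$ stands for the noiseless responses. It satisfies $|\bar\phi|\le1$, and Gaussian smoothing gives $\|\nabla_v\bar\phi\|\le1$. Put
$$\psi_\pm(V)=\mathbb E[\bar\phi(W,Zw,\pm Zc)\mid V],\qquad\text{so that}\qquad2\Psi(V)=\psi_+(V)+\psi_-(VR).$$
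We differentiate on the space $\{V:Vw=0\}$. On this space $V$ has covariance $I/D$, and $V\mapsto VR$ is an isometry.

Fix unit vectors $\xi\in\mathbb R^D$ and $h\perp w$. Differentiating the density of $G$ shows that the mean derivative of $\psi_\pm$ along $\xi h^\top$ is
$$\mathbb E\big[\bar\phi(W,Zw,\pm Zc)\,\langle G\xi,Zh\rangle\big].\tag{7}$$
Since $V^\top\xi=O_*(D^{-1/2})$, replacing $G\xi$ by $W\xi$ changes (7) by $O(\sqrt{n\gamma})$.

Next decompose
$$h=h_1w+h_2c+h',\qquad h_1=\frac{h^\top Aw}{w^\top Aw},\quad h_2=\frac{h^\top Ac}{c^\top Ac}.$$
Because $w^\top Ac=0$, the vector $h'$ is orthogonal to $Aw$ and $Ac$. With $c'=c$ in Lemma A.2, its contribution is $\mathbb E[\bar\phi\,\langle W\xi,M(h')\rangle]$.

The law of $(Z,W)$ is invariant under right rotations of $W$, so these rotations leave $M(h')$ unchanged. Hence $\mathbb E\langle W\xi,M(h')\rangle^2$ does not depend on the unit vector $\xi$. It therefore equals
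$$D^{-1}\mathbb E\|W^\top M(h')\|^2=O(\nu_1^2)=O(n\gamma).$$
So $h'$ also contributes $O(\sqrt{n\gamma})$.

Define
$$H(W,Zw,v)=\bar\phi(W,Zw,v)\,\langle W\xi,\ h_1Zw+h_2v\rangle.$$
We have shown that the mean derivative of $\psi_+$ is $\mathbb EH(W,Zw,Zc)+O(\sqrt{n\gamma})$.

For $\psi_-(VR)$, the direction $h$ is replaced by $Rh$. By (4), this negates $h_1$ and preserves $h_2$. So its mean derivative is $-\mathbb EH(W,Zw,-Zc)+O(\sqrt{n\gamma})$.

Both $W\xi$ and $Z^\top W\xi$ are $O_*(\sqrt n)$, so $\nabla_vH=O_*(\sqrt n)$ at every $v=Zc_\omega$. By Lemma A.3, the two mean derivatives cancel up to $O(\sqrt n\,\nu_t)$. Since $V$ has a constant number of columns,
$$\|\mathbb E\nabla\Psi\|_{\rm HS}\lesssim\sqrt n\,\nu_t.$$
Thus the Gaussian variable $\langle\mathbb E\nabla\Psi,V\rangle$ has standard deviation $O(\sqrt\gamma\,\nu_t)$.

**Property 3: the remainder.** If $|f|\le1$, the Hessian of $B\mapsto\mathbb Ef(B+G)$ is $\mathbb E[f(B+G)(G\otimes G-I)]$. By Bessel's inequality, its Hilbert–Schmidt norm is at most $\sqrt2$. Composing with $V\mapsto ZV^\top$ and averaging over $Z$ gives
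$$\|\nabla^2\Psi\|_{\rm HS}\le\sqrt2\,\mathbb E\|Z\|^2\lesssim n\qquad\text{for every }V.$$
Apply (2) first to $\nabla\Psi$, and then to $\Psi-\langle\mathbb E\nabla\Psi,V\rangle$. This yields
$$\|\Psi-\mathbb E\Psi-\langle\mathbb E\nabla\Psi,V\rangle\|_{L^p}\lesssim p\gamma.$$
Combining the two parts, $\|\Psi-\mathbb E\Psi\|_{L^p}\lesssim p\sqrt\gamma\,\nu_t\lesssim p\,\alpha_\star$. ∎

## B Proof of Theorem 5.2

Choose $C$ so that $\alpha\le\alpha_\star/\ell^3$ and $m\ge\ell^8/\alpha_\star^2$, with $\ell\ge\log^2d$. Condition on the memberships. With probability $1-o(1)$, the two cluster sizes differ by at most $\sqrt m\log d$. Given the memberships, unused blocks are independent of all earlier messages. There are $O(1)$ rounds, so it suffices to prove each assertion below with probability $1-o(1)$.

### B.1 One-round analysis

Gaussian hypercontractivity states that a polynomial $Y$ of degree $k$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{k/2}\|Y\|_{L^2}$. If $k=O(1)$ and $\mathbb EY^2=O(\log d)$, then taking $p=10\log d$ gives
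$$\mathbb E\,|Y-\ell\operatorname{clip}(Y/\ell)|\le\ell^{1-p}\,\mathbb E|Y|^p\le d^{-9}.\tag{8}$$

**Claim B.1.** Let $\|\theta\|=O(1)$, let $s$ be computed from fresh blocks, and put $s_j=\mathbb E_js$. Then
$$\Big\|\operatorname{AVG}(s,\theta)-\tfrac12\big(s_1g_1(\theta)+s_2g_2(\theta)\big)\Big\|=O(\mu/\ell^2).$$
The mean of the transmitted weights is also within $O(\mu/\ell^2)$ of $(s_1+s_2)/2$.

*Proof.* The entries of $Ug_j(\theta)$ are $O(\sqrt{\log d/d})$, and each entry of $U\hat g(\theta)$ has variance $O(1/n)$. Since $n\le d$, (8) applies to each entry of $\sqrt n\,U\hat g(\theta)$.

All messages lie in $[-1,1]$. By Hoeffding's inequality, each coordinate mean is within
$$O(\alpha+m^{-1/2}\log d)=O(\alpha_\star/\ell^3)$$
of the average of its two cluster means. This covers the weights. For $\operatorname{AVG}$, note that $s$ and $\hat g$ are independent within a cluster, and multiply the error by $\ell\sqrt{d/n}$. ∎

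### B.2 Analysis of the five steps

The warm start implies $\|\theta_j^*\|\le(1+\rho)/(1-\rho)$. Squaring the first inequality in Definition 3.1 gives
$$\langle u,\theta_1^*\rangle\ge\frac{1-\rho^2}{1+\rho^2}\cdot\frac{1+\|\theta_1^*\|^2}2 .$$
Since $\|q_k(\Sigma_1)-I\|\le\delta_k$ and $\|\theta_1^*\|\le(1+\|\theta_1^*\|^2)/2$, it follows that
$$u^\top q_k(\Sigma_1)\theta_1^*\ge\frac12\Big(\frac{1-\rho^2}{1+\rho^2}-\delta_k\Big)>0\qquad\text{whenever }\rho<\rho_k.\tag{9}$$
The same bounds hold for cluster 2 with $-u$ in place of $u$. In particular, $\Delta\gtrsim1$.

Consider gradient descent with step $1/\kappa$ on a quadratic whose Hessian lies between $I$ and $\kappa I$. If each gradient has error at most $\eta$, the distance to the minimizer after $K$ steps is at most $(1-1/\kappa)^K$ times the initial distance, plus $\eta$. By induction, this also keeps all iterates bounded.

**Step 1.** Write $g_j=g_j(\bar\theta)$. By Claim B.1, for large $K$ we have $\|g_1+g_2\|\le\Delta/2$. Also
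$$\|g_1-g_2\|+\|g_1+g_2\|\ge\|g_1\|+\|g_2\|\ge\Delta.$$
Hence $\|g_1-g_2\|\ge\Delta/2$.

**Step 2.** In each option, $Y$ is a polynomial of bounded degree in fresh data. We verify that
$$\mathbb E_jY^2=O(\log d),\qquad|\mathbb E_1Y-\mathbb E_2Y|\gtrsim\mu/\log d.\tag{10}$$

*Option I.* Here $\mu=1$ and $\mathbb E_jY^2=O(1)$. Put $a_j=\Sigma_ju$ and $b_j=\Sigma_j\theta_j^*$. Claim B.1 gives $\bar a=(a_1+a_2)/2+o(1)$ and $\bar b=(b_1+b_2)/2+o(1)$. We now use the identity
$$\Big\langle a_1-a_2,\frac{b_1+b_2}2\Big\rangle+\Big\langle\frac{a_1+a_2}2,b_1-b_2\Big\rangle=\langle a_1,b_1\rangle-\langle a_2,b_2\rangle.$$
Since $\langle a_j,b_j\rangle=u^\top\Sigma_j^2\theta_j^*$, it shows that
$$\mathbb E_1Y-\mathbb E_2Y=u^\top q_2(\Sigma_1)\theta_1^*-u^\top q_2(\Sigma_2)\theta_2^*+o(1).$$
By (9), this is bounded below by a positive constant.

*Option II.* We have $\mathbb E_jv_i=\Sigma_j^i\theta_j^*$, so (9) with $k=t+1$ gives a gap of order $\mu$. For a fixed vector $h$, $\|\operatorname{Cov}(\hat\Sigma h)\|\lesssim\|h\|^2/n$. The law of total covariance then gives
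$$\|\operatorname{Cov}v_1\|\lesssim\frac1n,\qquad\|\operatorname{Cov}v_i\|\lesssim\frac1n+\frac dn\|\operatorname{Cov}v_{i-1}\|.$$
Therefore $\mathbb E_jY^2\lesssim\mu^2(1+d^{\,t}/n^{t+1})=O(1)$.

*Option III.* Here $\mu=\sqrt{n/d}$. A uniform unit vector satisfies
$$|\langle\xi,g_j\rangle|\lesssim\sqrt{\log d/d},\qquad|\langle\xi,g_1-g_2\rangle|\gtrsim\frac1{\sqrt d\,\log d}.$$
Since $Y$ has variance $O(1)$ in each cluster, (10) follows.

**Step 3.** By (8) and (10), $|s_1-s_2|\gtrsim\mu/(\ell\log d)$. Claim B.1 gives
$$\operatorname{AVG}(s,\bar\theta)-\bar s\bar g=\tfrac14(s_1-s_2)(g_1-g_2)+O(\mu/\ell^2).$$
The error is of smaller order than the main term. Hence $|\langle v,g_1-g_2\rangle|\ge\Delta/3$.

**Steps 4 and 5.** In the two clusters, $\langle v,\hat g(\bar\theta)-\bar g\rangle$ has means $\pm\frac12\langle v,g_1-g_2\rangle+o(1)$ and variance $O(1/n)$. By Chebyshev's inequality, $s^+$ has mean $1-O(1/n)$ in one cluster and $O(1/n)$ in the other. The roles are reversed for $s^-$.

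By Claim B.1, the two runs are gradient descent on the two population losses, with gradient error $O(1/n)+o(1)$. Choose $K$ large and then $C$ large. Both final errors are then below any prescribed constant. Since $\langle u,\theta_1^*-\theta_2^*\rangle\gtrsim1$, Step 5 names the outputs correctly. ∎

## C Proof of Claim 5.3

Use the construction of Appendix A.2 with $t=1$, and give the clusters the laws $\mathcal D(V,c)$ and $\mathcal D(V,-c)$. The condition $t\ge2$ was used only for the reflection $R$. So this instance is $\rho$-warm with probability $1-o(1)$, and Lemma A.3 applies.

Let $\phi$ be the probability that the rule outputs 1, and take $H=\bar\phi$. Averaged over $V$, the means of $\phi$ in the two clusters differ by $O(\nu_1)=O(n/\sqrt d)=o(1)$. The average error probability is therefore $1/2-o(1)$, and some admissible $V$ has error probability at least $1/2-o(1)$. ∎
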